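\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{\Large\bf Exact and adaptive minimax rates for simultaneous deconvolution in random design with heteroskedastic long-memory errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, the minimax $L^2$-risk over Besov balls in simultaneous deconvolution with random design and heteroskedastic long-memory errors. For the least favorable scale functions, the rate is set by the least blurred kernel and by the weakest memory, even when these belong to different channels. Unless the kernels and scale functions satisfy an explicit cross-relation, long memory does not affect the rate at all. One wavelet estimator adapts to unknown smoothness, memory parameters, scale functions and design densities; the last two need not be continuous. For rough scale functions it pays a logarithmic factor in the long-memory phase, and we prove that this factor is unavoidable. The results close the gap left by Benhaddou (2026), can improve the upper bounds of that paper by a power of the sample size, and correct its lower bound.

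\medskip\noindent{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction}

Suppose that a $1$-periodic function $f$ is observed through a fixed number $r$ of channels,
\begin{equation}\label{model}
y_{li}=F_l(t_{li})+\sigma_l(t_{li})\varepsilon^{(l)}_i,\qquad F_l=g_l*f,\qquad l=1,\dots,r,\quad i=1,\dots,N.
\end{equation}
The kernels $g_l$ are known. In channel $l$ the points $t_{li}$ are i.i.d.\ with density $h_l$ on $[0,1)$, and $\varepsilon^{(l)}$ is a centered stationary Gaussian sequence with memory parameter $\alpha_l\in(0,1]$. Smaller $\alpha_l$ means stronger memory, and $\alpha_l=1$ covers i.i.d.\ errors. The $r$ designs and the $r$ error sequences are mutually independent. Such data arise when several sensors, for instance LiDAR devices, record one signal at irregular locations.

On a regular grid, wavelet deconvolution was developed by Donoho (1995) and Johnstone et al.\ (2004), and its multichannel version by De Canditiis and Pensky (2006). Exact adaptive rates in white noise are due to Johnstone and Paul (2014). Long memory in several channels was treated by Benhaddou et al.\ (2014) and by Kulik, Sapatinas and Wishart (2015). For regression with random design and long memory, see Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009).

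The closest work is Benhaddou (2026), who studies \eqref{model} with known $\sigma_l$ and $h_l$. In the heteroskedastic case the estimator of that paper also needs the $\alpha_l$. Its risk bound is that of one selected channel, and the optimal rate is left undetermined.

Our aim is to find that rate and to attain it adaptively. Let $\nu$ be the smallest degree of ill-posedness among the kernels, and let $\alpha=\max_l\alpha_l$. For a ball of smoothness $s$ with $p\ge2$, the minimax rate over all scale functions bounded above and below turns out to be
\[
N^{-2s/(2s+2\nu+1)}+N^{-\alpha s/(s+\nu)}.
\]
Adaptation to $s$ replaces $N^{-\alpha}$ by $N^{-\alpha}\ln N$. The second term disappears if one channel has short memory, however blurred that channel is. It also disappears if the scale functions violate relation \eqref{coh} below. We treat $p<2$, H\"older scale functions and each fixed vector of scale functions as well.

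The reason is that averaging over a random design turns the noise of channel $l$ into a white-noise-like term plus one random multiple of $\sigma_l$. The shape of $\sigma_l$ can be learned from lagged responses, and all $r$ multiples are determined by the single number $\int f$, which any channel can estimate.

Several ingredients are borrowed. That long memory acts only through the mean in homoskedastic regression was found by Efromovich (1999) and Yang (2001). Lagged instruments go back to Reiers\o l (1941), and cross-relations are used in blind channel identification (Xu et al., 1995). Our penalty follows Birg\'e and Massart (2001) and Johnstone and Paul (2014). The lower bound for adaptation uses the method of Brown and Low (1996), and the result for fixed scale functions uses the duality of Donoho (1994).

\section{Wavelet Representation of Functions}

Write $\|\cdot\|$ for the $L^2[0,1]$ norm, $|\cdot|$ and $|\cdot|_p$ for the Euclidean and $\ell_p$ norms, and $\tilde u(m)$ for Fourier coefficients. Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be the periodized Meyer basis. Thus $\tilde\psi_{jk}(m)=2^{-j/2}e^{-2\pi imk/2^j}\Psi(m/2^j)$, where $\Psi$ is smooth and supported in $\{1/3\le|x|\le4/3\}$. We write
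\[
f=\mu+\sum_{j,k}\beta_{jk}\psi_{jk},\qquad \mu=\int_0^1f .
\]
For another function $u$, put $u_{jk}=\ip u{\psi_{jk}}$ and $u_j=(u_{jk})_k$. All constants in the following conditions are positive and finite.

\medskip\noindent{\bf Assumption A.1.} $m_1\le h_l\le m_2$ for all $l$.

\medskip\noindent{\bf Assumption A.2.} The $\sigma_l$ are measurable and $\sigma_-\le\sigma_l\le\sigma_+$, where $\sigma_-<\sigma_+$.

\medskip\noindent{\bf Assumption A.3.} The $g_l$ are real and integrable, $\tilde g_l(0)=1$, and for some $\nu>0$,
\[
|\tilde g_1(m)|\ge K_1(1+|m|)^{-\nu},\qquad |\tilde g_l(m)|\le K_2(1+|m|)^{-\nu}\quad\text{for all }l,m.
\]

\noindent{\bf Assumption A.4.} One has $\alpha_l\in[\alpha_-,1]$, and the autocovariance $\Gamma_l$ of $\varepsilon^{(l)}$ satisfies $|\Gamma_l(k)|\le K_3(1+k)^{-\alpha_l}$ and $\sum_{0\le k<n}|\Gamma_l(k)|\le K_3n^{1-\alpha_l}$. If $\alpha_l<1$, then also $\Gamma_l(k)\ge K_4k^{-\alpha_l}$ for large $k$.

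\begin{remark}
Channel 1 is the least blurred one; the other kernels may be supersmooth. If $\tilde g_l(0)\ne0$, rescaling the data gives $\tilde g_l(0)=1$. Assumption A.4 covers i.i.d.\ errors and the linear processes of Benhaddou (2026), whose autocovariances are asymptotic to positive multiples of $k^{-\alpha_l}$.
\end{remark}

Two further conditions are used only where stated.

\medskip\noindent{\bf Assumption A.5.} The differences of $m\mapsto\tilde g_l(m)$ of order $a=1,2$ are $O((1+|m|)^{-\nu-a})$.

\medskip\noindent{\bf Assumption A.6.} $\varepsilon^{(l)}$ has a spectral density that is at least $K_5|\lambda|^{\alpha_l-1}$ on $[-\pi,\pi]$.

\medskip
Periodized gamma and Laplace kernels satisfy A.5. Assumption A.6, needed only for lower bounds, holds for i.i.d.\ errors, fractional Gaussian noise and invertible FARIMA processes.

Define $U_{jk}$ by $\tilde U_{jk}(m)=\tilde\psi_{jk}(m)/\overline{\tilde g_1(m)}$, so that $\ip{g_1*u}{U_{jk}}=u_{jk}$. By Parseval's identity,
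\begin{equation}\label{frame}
\Big\|\sum_ka_kU_{jk}\Big\|\le C2^{j\nu}|a|,\qquad \Big\|\sum_ka_k\,g_l*\psi_{jk}\Big\|\le C2^{-j\nu}|a|.
\end{equation}
Under A.5 the differences of $1/\tilde g_1$ of order $a\le2$ are $O((1+|m|)^{\nu-a})$. Summing the Fourier series by parts twice then gives, with distance measured on the circle,
\begin{equation}\label{loc}
2^{-j\nu}|U_{jk}(t)|+2^{j\nu}|g_l*\psi_{jk}(t)|\le C2^{j/2}(1+2^j|t-k2^{-j}|)^{-2}.
\end{equation}

Put $\bar\sigma_l=\sigma_l/\int\sigma_l$. We call $\sigma=(\sigma_1,\dots,\sigma_r)$ \emph{coherent} if
\begin{equation}\label{coh}
g_{l'}*\bar\sigma_l=g_l*\bar\sigma_{l'}\qquad\text{for all }l,l'.
\end{equation}

\begin{remark}
Constant scale functions are coherent. For $r\ge2$ coherence is nevertheless exceptional, because \eqref{coh} determines every $\bar\sigma_l$ from $\bar\sigma_1$. It fails, for example, if $\sigma_1$ is constant and $\sigma_2$ is not.
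\end{remark}

\section{Estimation algorithm}

Let $L=\ln N$ and let $\rho$ be a tuning constant. Divide $[0,1)$ into $M=2^J$ equal cells, where $N/(2L^2)<M\le N/L^2$. Let $k_0$ be the smallest odd integer with $k_0\ge N^{1/4}$, and put $I=\{i\text{ even}:k_0<i\le N\}$ and $n=|I|$. For numbers $(x_i)_{i\in I}$, the regressogram $\Reg_l[x_i]$ equals, on each cell, the average of those $x_i$ for which $t_{li}$ lies in the cell. It is zero on empty cells.

\medskip\noindent{\bf Step 1: the scale functions.} Let $z_{li}=\arctan y_{l,i-k_0}$, with average $\bar z_l$ over $I$. Put
\begin{gather*}
Y_l=\Reg_l[y_{li}],\qquad V_l=\Reg_l[y_{li}(z_{li}-\bar z_l)],\\
\widehat\mu_l=\int Y_l,\qquad D_l=\max\Big\{\int V_l,\ N^{-1/4}\Big\},\qquad\widehat\sigma_l=V_l/D_l .
\end{gather*}
For a candidate value $a$ of $\mu$, the corrected regressogram is
\[
Q_l^a=Y_l+(a-\widehat\mu_l)\widehat\sigma_l .
\]

\noindent{\bf Step 2: the integral of $f$.} Let $\mathcal C$ be the set of real $a$ such that, for all $l,l'$ and $|m|\le M$,
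\begin{equation}\label{conf}
|a-\widehat\mu_l|\le\rho D_l^2\sqrt L,\qquad
|\tilde g_{l'}(m)\tilde Q_l^a(m)-\tilde g_l(m)\tilde Q_{l'}^a(m)|\le\rho\sqrt{L/N}.
\end{equation}
This is a compact interval; replace it by $\{0\}$ if it is empty. Let $\widehat\tau$ be its length. Let $\widehat l$ minimize $D_l$, and let $\widehat\mu$ be the point of $\mathcal C$ nearest to $\widehat\mu_{\widehat l}$.

\medskip\noindent{\bf Step 3: thresholding.} Put
\[
\widehat\beta_{jk}=\ip{Q_1^{\widehat\mu}}{U_{jk}},\qquad \widehat v_{jk}=\ip{\widehat\sigma_1}{U_{jk}},\qquad
X_{jk}=\mathrm{sign}(\widehat\beta_{jk})\big(|\widehat\beta_{jk}|-\widehat\tau|\widehat v_{jk}|\big)_+ .
\]
Define $\pi_j(0)=0$ and $\pi_j(k)=N^{-1}2^{2j\nu}\{k\ln(e2^j/k)+L\}$ for $1\le k\le2^j$. Let $\widehat S_j$ minimize $\sum_{k\notin S}X_{jk}^2+4\rho^2\pi_j(|S|)$ over subsets $S$ of level $j$; it is found by sorting. With $j_0=\lceil\sqrt L\rceil$, the estimator $\widehat f$ is the projection of
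\begin{equation}\label{est}
\widehat\mu+\sum_{j<j_0}\sum_k\widehat\beta_{jk}\psi_{jk}+\sum_{j_0\le j<J}\ \sum_{k\in\widehat S_j}X_{jk}\psi_{jk}
\end{equation}
onto $\{u:\|u\|\le L\}$. It uses only the data, the kernels and $\rho$.

To measure noise, we use the seminorm
\[
\nn\eta=\max\bigg\{\sqrt{N/L}\max_{|m|\le M}|\tilde\eta(m)|,\ \max_{j<J,\ S\ne\emptyset}\Big(\frac1{\pi_j(|S|)}\sum_{k\in S}\ip\eta{U_{jk}}^2\Big)^{1/2}\bigg\}.
\]
By \eqref{frame},
\begin{equation}\label{crude}
\nn\eta\le C\sqrt{N/L}\,\|\eta\|.
\end{equation}
Let $\Pi_l$ replace a function by its $h_l$-weighted average on each cell. Its norm on $L^2$ is at most $(m_2/m_1)^{1/2}$. Put $\sigma_l^\circ=\Pi_l\sigma_l/\int\Pi_l\sigma_l$ and $\tau_l=\sqrt L\,N^{-\alpha_l/2}$.

\begin{lemma}\label{lem:cal}
Let A.1--A.4 hold, and suppose $|\mu|\le A$ and $|\beta_j|\le A2^{-j/2}$ for all $j$. There is $C_0\ge1$, depending only on $A$, $r$ and the constants in A.1--A.4, with the following property. For large $N$, uniformly in $f$, $\sigma$ and the $h_l$, there is an event $G$ with $\Pr(G^c)\le CN^{-2}$ on which, for all $l$,
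\begin{gather*}
C_0^{-1}\le D_lN^{\alpha_l/4}\le C_0,\qquad |\widehat\mu_l-\mu|\le C_0\tau_l,\\
\nn{\widehat\sigma_l-\sigma_l^\circ}\le C_0/\tau_l,\qquad \nn{Q_l^\mu-F_l}\le C_0 .
\end{gather*}
Moreover, $\EE(\widehat\mu_l-\mu)^2\II_G\le CN^{-\alpha_l}$.
\end{lemma}

Thus, once $\mu$ is supplied, every corrected regressogram is as accurate as under i.i.d.\ errors.

\section{Asymptotic Properties of the Wavelet Estimator}

Let $1\le p,q\le\infty$ and $s\ge\max\{1/p,1/2\}$. Put $p^*=1/p-1/2$, $s^*=s-p^*$ and $s'=\min\{s,s^*\}\ge1/2$. The Besov ball is $B=B^s_{p,q}(A)=\{u:\|u\|_B\le A\}$, where
\[
\|u\|_B=\max\Big\{\Big|\int u\Big|,\ \big|(2^{js^*}|u_j|_p)_{j\ge0}\big|_q\Big\}.
\]
Note that $|u_j|\le2^{-js'}\|u\|_B$.

Fix $H\ge\sigma_+$ and $\gamma\ge0$. Let $\mathcal S_\gamma$ consist of the vectors $\sigma$ satisfying A.2 such that, for every integer $d\ge1$, each $\sigma_l$ is within $Hd^{-\gamma}$ in supremum norm of a trigonometric polynomial of degree less than $d$. For $\gamma>0$ this is a H\"older--Zygmund class, while $\mathcal S_0$ imposes nothing beyond A.2. The minimax risk is
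\[
\mathcal R(B,\mathcal S)=\inf_{f_N}\ \sup_{f\in B,\ \sigma\in\mathcal S}\EE\|f_N-f\|^2,
\]
where the estimators $f_N$ may depend on the $h_l$ and on the error laws. Taking $\mathcal S=\{\sigma\}$ means that $\sigma$ is known. The parameters of the classes, the kernels and the error laws stay fixed as $N\to\infty$, and $c,C$ denote positive constants free of $N$.

Recall that $\alpha=\max_l\alpha_l$, and put $\kappa=\nu-\gamma$. Define
\[
\varphi_b(x)=x^{s^*/(s^*+b)}[\ln(1/x)]^{d_b},\qquad d_b=(1-p/q)_+\,\II(s^*=2bp^*),
\]
\[
R_N=\begin{cases}N^{-2s/(2s+2\nu+1)},&s>(2\nu+1)p^*,\\ \varphi_\nu(L/N),&s\le(2\nu+1)p^*,\end{cases}
\qquad
\Omega(x)=\begin{cases}x,&\kappa<0,\\ x\ln(1/x),&\kappa=0,\\ x^{s/(s+\kappa)},&\kappa>0,\ s>2\kappa p^*,\\ \varphi_{\kappa-1/2}(x),&\kappa>0,\ s\le2\kappa p^*.\end{cases}
\]
Here $R_N$ is the white-noise rate of Johnstone and Paul (2014). Finally, let
\[
\Lambda_N(\sigma)=\sup\Big\{\|u\|^2:\ u\in B,\ \ N^\alpha\Big(\int u\Big)^2+N\sum_l\Big\|g_l*u-\bar\sigma_l\int u\Big\|^2\le1\Big\}.
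\]

\begin{theorem}\label{th:low}
Let A.1--A.4 and A.6 hold. In (b) and (c), assume also A.5 if $p<2$ and $\gamma<\nu$. Then the following hold for large $N$.
\begin{itemize}
\item[(a)] For every $\sigma$, $\ \mathcal R(B,\{\sigma\})\ge c\{R_N+\Lambda_N(\sigma)\}$.
\item[(b)] $\sup_{\sigma\in\mathcal S_\gamma}\mathcal R(B,\{\sigma\})\ge c\{R_N+\Omega(N^{-\alpha})\}$.
\item[(c)] Let $\gamma<\nu$ and $s_1>s$. Suppose that the maximal risk of $f_N$ over $B^{s_1}_{p,q}(A)\times\mathcal S_\gamma$ is at most $N^{o(1)}$ times the rate in (b) for smoothness $s_1$. Then its maximal risk over $B\times\mathcal S_\gamma$ is at least $c\{R_N+\Omega(N^{-\alpha}\ln N)\}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:up}
Let A.1--A.4 hold, and fix $\rho\ge\max\{C_0^3,2K_2C_0\}$. In (a) and (c), assume also A.5 if $p<2$ and $\gamma<\nu$. Then the following hold for large $N$.
\begin{itemize}
\item[(a)] The estimator $\widehat f$ satisfies
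\[
\sup_{f\in B,\ \sigma\in\mathcal S_\gamma}\EE\|\widehat f-f\|^2\le C\begin{cases}R_N+N^{-\alpha},&\gamma>\nu,\\ R_N+\Omega(N^{-\alpha}\ln N),&\gamma\le\nu.\end{cases}
\]
\item[(b)] If $\alpha=1$, or if $\sigma$ is fixed and not coherent, then $\sup_{f\in B}\EE\|\widehat f-f\|^2\le CR_N$. In the second case $C$ depends on $\sigma$.
\item[(c)] An estimator that uses only the data, the kernels, $\rho$ and $B$ has risk at most $C\{R_N+\Omega(N^{-\alpha})\}$ on $B\times\mathcal S_\gamma$.
\item[(d)] For every $\sigma$, $\ \mathcal R(B,\{\sigma\})\le C\{R_N+\Lambda_N(\sigma)\}$.
\end{itemize}
\end{theorem}

Together, the two theorems give
\[
\mathcal R(B,\mathcal S_\gamma)\asymp R_N+\Omega(N^{-\alpha}),\qquad \mathcal R(B,\{\sigma\})\asymp R_N+\Lambda_N(\sigma).
\]
The estimator $\widehat f$ attains the minimax rate with no logarithmic loss when $\gamma>\nu$, when $\alpha=1$, and when $\sigma$ is not coherent. For $\gamma<\nu$ it attains the best rate open to an adaptive estimator. At $\gamma=\nu$ its bound exceeds the minimax rate by at most a factor $\ln N$, and we do not know whether that factor is needed.

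Part (b) can fail for coherent $\sigma$ with $\alpha<1$. Indeed, if $\bar\sigma_l=g_l*v$ for all $l$ and $\|v\|_B<\infty$, then $u=cN^{-\alpha/2}v$ shows that $\Lambda_N(\sigma)\ge c^2N^{-\alpha}$. In particular, the exact homoskedastic rate is $R_N+N^{-\alpha}$.

\begin{remark}\label{rem:RS}
For $p<2$ and $\kappa>0$, some condition like A.5 is needed. Without it, the proof of Theorem \ref{th:up} gives (a) and (c) with $\Omega(x)=x^{s^*/(s^*+\kappa)}$, and this cannot be improved. To see this, take $r=1$, $\nu>1/2$ and $\tilde g_1(m)=e_{|m|}(1+|m|)^{-\nu}$. Here $e_m=\pm1$ are the Rudin--Shapiro signs, for which $|\sum_{m=0}^{d-1}e_me^{2\pi imt}|\le5\sqrt d$ (Rudin, 1959). Summation by parts gives $\|g_1*\psi_{j0}\|_\infty\le C2^{-j\nu}$. The proof of Theorem \ref{th:low}(b) then applies with $w=2^{j\kappa}\psi_{j0}$ and $2^j\asymp x^{-1/(2s^*+2\kappa)}$.
\end{remark}

\begin{remark}
The admissible range of $\rho$ depends on an upper bound for $A$ and on the bounds in A.1--A.4, including $\alpha_-$. It does not depend on $s,p,q,\gamma$ or on the particular $h_l,\sigma_l,\alpha_l$.
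\end{remark}

\section{Discussion}

Under random design the channels can divide the work: one supplies the resolution, and another supplies $\int f$, which removes the long-memory noise of the first. For example, let $p=2$, $s=1$ and $\gamma=0$. Take two channels with degrees of ill-posedness $1$ and $5$ and memory parameters $0.1$ and $0.9$. Separately, their minimax rates are $N^{-0.05}$ and $N^{-0.15}$. Together, the rate is $N^{-0.4}$.

\medskip\noindent1. For large $N$, the heteroskedastic bound in Theorem 2 of Benhaddou (2026) uses the ill-posedness of a channel with the weakest memory. In the example it is $N^{-0.15}$ up to logarithms. Theorem \ref{th:up} replaces that ill-posedness by the smallest one, sharpens the logarithms, and dispenses with knowledge of $h_l$, $\sigma_l$ and $\alpha_l$. Assumption A.5 is absent from that paper, but Remark \ref{rem:RS} shows that without such a condition its bound for $p<2$ cannot hold uniformly in $\sigma$.

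\medskip\noindent2. Theorem 1 of the same paper asserts a lower bound of order $N^{-\min_l\alpha_l}$. This is false in general: in the example it would be $N^{-0.1}$. For homoskedastic errors the correct term is $N^{-\max_l\alpha_l}$, which for $r=1$ has the form found by Yang (2001).

\medskip\noindent3. The regular-design bounds of Kulik, Sapatinas and Wishart (2015) are governed by one best channel. The combination of parameters from different channels, and the cancellation in Theorem \ref{th:up}(b), do not appear there and cannot occur in the single-channel model of Kulik and Raimondo (2009).

\medskip\noindent4. In white noise, Johnstone and Paul (2014) obtain adaptation under $L^2$-loss at no cost in the rate. Theorem \ref{th:low}(c) shows that this fails here. Kotekal and Gao (2023) found a related obstruction, also caused by correlation, to adapting to sparsity in a Gaussian sequence model.

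\section{Proofs}

We begin with a computation needed for both theorems.

\begin{lemma}\label{lem:sp}
Let $p<2$ and $s^*\le2bp^*$, and let $x>0$ be small.
\begin{itemize}
\item[(a)] For $u\in B$, $\ \sum_{j,k}\min\{u_{jk}^2,x2^{2jb}\}\le C\varphi_b(x)$.
\item[(b)] There are a set $\mathcal J$ of levels $j\asymp\ln(1/x)$ and integers $1\le k_j\le2^{j/2}$ with the following property. If $u=\sqrt x\sum_{j\in\mathcal J}2^{jb}\sum_{k\in S_j}\psi_{jk}$ and $|S_j|=k_j$, then $\|u\|_B\le C$ and $\|u\|^2\ge c\varphi_b(x)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Let $2^{j_+}\asymp x^{-1/(2s^*+2b)}$ and $a_j=2^{js^*}|u_j|_p$. In (a), level $j$ contributes at most
\[
\min\big\{a_j^px^{1-p/2}2^{jp(2bp^*-s^*)},\ a_j^22^{-2js^*}\big\}.
\]
At $j=j_+$ both factors multiplying the powers of $a_j$ are of order $x^{s^*/(s^*+b)}$. Use the first bound for $j\le j_+$ and the second for $j>j_+$. The sums are geometric, except for the first one when $s^*=2bp^*$. In that case use $\sum_{j\le j_+}a_j^p\le Cj_+^{(1-p/q)_+}$.

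For (b), if $d_b=0$, take $\mathcal J=\{j_+\}$ and $k_{j_+}=1$. Otherwise take the levels $(1-2\epsilon)j_+\le j\le(1-\epsilon)j_+$ and $k_j=\lceil j_+^{-p/q}2^{2b(j_+-j)}\rceil$. A small fixed $\epsilon>0$ ensures $k_j\le2^{j/2}$. Since now $p(s^*+b)=2b$, we get $a_j\asymp j_+^{-1/q}$ and $\|u\|^2\asymp j_+^{1-p/q}x2^{2bj_+}\asymp\varphi_b(x)$. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{th:low}.} Let $\Sigma_l$ be the covariance matrix of the $N$ errors in channel $l$. For $a\in\mathbb R^N$ put $T(\lambda)=\sum_ka_ke^{ik\lambda}$. By A.6, $a^\top\Sigma_la\ge c\int_{-\pi}^\pi|T|^2|\lambda|^{\alpha_l-1}d\lambda\ge c'|a|^2$. The normalized de la Vall\'ee Poussin kernel $W$ of order $N$ satisfies $T(0)=\int TW$ and $|W(\lambda)|\le CN(1+N|\lambda|)^{-2}$. By the Cauchy--Schwarz inequality,
\[
(a^\top{\bf1})^2\le C\,a^\top\Sigma_la\int W^2|\lambda|^{1-\alpha_l}d\lambda\le CN^{\alpha_l}a^\top\Sigma_la .
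\]
Hence
\begin{equation}\label{inv}
\|\Sigma_l^{-1}\|_{\rm op}\le C,\qquad {\bf1}^\top\Sigma_l^{-1}{\bf1}\le CN^{\alpha}.
\end{equation}
Given the design, replacing $f$ by $f+u$ shifts the Gaussian vector $(y_{li}/\sigma_l(t_{li}))_i$ by the values of $(g_l*u)/\sigma_l$. For any real $\theta$, this function is the constant $\theta/\int\sigma_l$ plus $(g_l*u-\theta\bar\sigma_l)/\sigma_l$. So the Kullback divergence satisfies
\begin{equation}\label{KL}
\mathcal K(P_{f+u},P_f)\le C\Big\{N^\alpha\theta^2+N\sum_l\|g_l*u-\theta\bar\sigma_l\|^2\Big\}.
\end{equation}

\noindent{\bf Part (a).} Take $\theta=\int u$, with $u$ admissible in the definition of $\Lambda_N(\sigma)$. Then $\mathcal K(P_u,P_0)\le C$, so every test between $0$ and $u$ has maximal error at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). This gives the bound $c\Lambda_N(\sigma)$.

For $R_N$, in the dense case $s>(2\nu+1)p^*$, take one level with $2^j\asymp N^{1/(2s+2\nu+1)}$, and put $k_j=2^{j-2}$ and $x=1/N$. Otherwise use Lemma \ref{lem:sp}(b) with $b=\nu$ and $x=L/N$. At each chosen level form $k_j$ disjoint groups of $n_j=\lfloor2^j/k_j\rfloor\ge4$ positions. In both cases $Nx\le C\ln n_j$.

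Independently in each group, place one coefficient $c_0\sqrt x\,2^{j\nu}$ at a uniformly chosen position. For small $c_0$ this prior is supported on $B$. Given the other groups, the $n_j$ alternatives for one group have pairwise divergences at most $Cc_0^2\ln n_j$, by \eqref{frame} and \eqref{KL} with $\theta=0$. By Fano's inequality, the position is misidentified with probability at least $1-Cc_0^2-\ln2/\ln n_j\ge1/4$. Summing over the groups, the Bayes risk is at least $c\sum_jk_jx2^{2j\nu}\ge c'R_N$.

\medskip\noindent{\bf Parts (b) and (c).} For small $x$ we construct $w$ such that
\begin{equation}\label{w}
\int w=0,\qquad\sqrt x\,\|w\|_B\le C,\qquad x(1+\|w\|^2)\ge c\,\Omega(x).
\end{equation}
In addition, $w$ will be a finite sum of trigonometric polynomials $w^{(j)}$ of degree less than $2^{j+1}$ with
\begin{equation}\label{w2}
\sum_j2^{j\gamma}|g_l*w^{(j)}(t)|\le C\qquad\text{for all }l,t,
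\end{equation}
except when $\kappa=0$, where each summand is bounded by $C$ and $\gamma>0$. Either way, $g_l*w$ is bounded by $C$ and lies within $Cd^{-\gamma}$ of a polynomial of degree less than $d$, for every $d$.

Note that $\|\cos(2\pi2^j\cdot)\|_B\le C2^{js}$, since this function has coefficients $O(2^{-j/2})$ on boundedly many levels near $j$. The first three cases below follow from this and A.3.
\begin{itemize}
\item If $\kappa<0$, take $w=0$.
\item If $\kappa=0$, take $w=\sum_{2^j\le x^{-1/(2s)}}\cos(2\pi2^jt)$.
\item If $\kappa>0$ and $s>2\kappa p^*$, take $w=2^{j\kappa}\cos(2\pi2^jt)$ with $2^j\asymp x^{-1/(2s+2\kappa)}$.
\item Otherwise use Lemma \ref{lem:sp}(b) with $b=\kappa-1/2$. Choose equally spaced points $\omega_j$, $j\in\mathcal J$, on the circle. Let $w^{(j)}=2^{jb}\sum_k\psi_{jk}$, summed over the $k_j$ positions $k2^{-j}$ nearest to $\omega_j$. By \eqref{loc}, $2^{j\gamma}|g_l*w^{(j)}|$ is at most $C$ everywhere, and at most $C|\mathcal J|2^{-j}$ at distance at least $1/(2|\mathcal J|)$ from $\omega_j$. This gives \eqref{w2}.
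\end{itemize}
Put $\sigma_0=(\sigma_-+\sigma_+)/2$ and
\[
\sigma_l=\sigma_0(1+c_0\,g_l*w),\qquad u=c_1\sqrt x\,(1+c_0w).
\]
For small constants $c_0,c_1$ we have $\sigma\in\mathcal S_\gamma$, $u\in B$ and $\|u\|^2\ge c\,\Omega(x)$. Each $(g_l*u)/\sigma_l$ equals the constant $c_1\sqrt x/\sigma_0$. By \eqref{inv}, $\EE_0(dP_u/dP_0)^2\le\exp(Cc_1^2xN^\alpha)$. The triangle and Cauchy--Schwarz inequalities give, for any estimator,
\begin{equation}\label{BL}
\|u\|\le\big(\EE_u\|f_N-u\|^2\big)^{1/2}+\big(e^{Cc_1^2xN^\alpha}\,\EE_0\|f_N\|^2\big)^{1/2}.
\end{equation}
Taking $x=N^{-\alpha}$ and using (a) proves (b).

For (c), write $R_N=N^{-a+o(1)}$ and $\Omega(N^{-\alpha})=N^{-a'+o(1)}$. If $a<a'$, part (a) suffices. Suppose $a\ge a'$. Both exponents increase strictly with $s$, because $\kappa>0$. The hypothesis therefore gives $\EE_0\|f_N\|^2\le N^{-a'-\epsilon}$ for some $\epsilon>0$, uniformly over $\mathcal S_\gamma$. Take $x=LN^{-\alpha}$ and $Cc_1^2\le\epsilon/2$. The last term of \eqref{BL} is then $o(\|u\|)$, and (c) follows. \hfill$\Box$

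\bigskip\noindent{\bf Proof of Lemma \ref{lem:cal}.} Fix a channel and drop its index, except in $\alpha_l$ and $\tau_l$.

\medskip\noindent{\bf Binning bias.} The trigonometric polynomial $T_j=g*\sum_k\beta_{jk}\psi_{jk}$ has degree less than $2^{j+1}$, and $\|T_j\|\le C2^{-j(\nu+1/2)}$. Hence $\|T_j\|_\infty\le C2^{-j\nu}$. Also $\|T_j-\Pi T_j\|$ is at most $C\|T_j\|$, and at most $M^{-1}\|T_j'\|\le C2^jM^{-1}\|T_j\|$. Summing over $j$,
\begin{equation}\label{bias}
\|F\|_\infty\le C,\qquad\|F-\Pi F\|\le CM^{-\min\{\nu+1/2,\,3/4\}}\le CN^{-1/2}.
\end{equation}

\noindent{\bf Averages of the errors.} Put $\xi=n^{-1}\sum_I\varepsilon_i$ and $\zeta=n^{-1}\sum_I\varepsilon_i(z_i-\bar z)$. We claim that, for a constant $b$ and with probability $1-O(N^{-2})$,
\begin{equation}\label{err}
|\xi|\le C\tau_l,\qquad\frac1n\sum_Ie^{\varepsilon_i^2/b^2}\le3,\qquad
\begin{cases}\zeta\asymp N^{-\alpha_l/4},&\alpha_l<1,\\ |\zeta|\le CN^{-1/4},&\alpha_l=1.\end{cases}
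\end{equation}
By A.4, $\|\Sigma\|_{\rm op}\le CN^{1-\alpha_l}$, so $\EE\xi^2\le CN^{-\alpha_l}$. By Gaussian concentration, a function of the errors with Lipschitz constant $\lambda N^{-1/2}$ is within $C\lambda\tau_l$ of its mean with probability at least $1-2N^{-2}$. This proves the first claim.

Let $\varepsilon_i'$ be $\varepsilon_i$ clipped at $\pm C_1\sqrt L$, where $C_1$ is such that $\Pr(\varepsilon_i'\ne\varepsilon_i)\le N^{-4}$. Choose $b$ so large that $\EE e^{\varepsilon_1^2/b^2}\le2$ and $C_1^2/b^2\le\alpha_-/4$. The function $n^{-1}\sum_I\exp(\varepsilon_i'^2/b^2)$ has $\lambda\le C\sqrt LN^{\alpha_l/4}$, and $\lambda\tau_l\to0$. This proves the second claim.

Given the design, the function $n^{-1}\sum_I\varepsilon_i'z_i$ has $\lambda\le C\sqrt L$. Its conditional mean is an average of bounded i.i.d.\ functions of the $t_{i-k_0}$. By Hoeffding's inequality, that mean is within $C\sqrt{L/N}$ of $\EE\varepsilon_i'z_i=\EE\varepsilon_iz_i+O(N^{-2})$ with the required probability. Since $|\xi\bar z|\le C\tau_l$, we get $\zeta=\EE\varepsilon_iz_i+O(LN^{-\alpha_l/2})$. Gaussian integration by parts gives
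\[
\EE\varepsilon_iz_i=\Gamma(k_0)\,\EE\frac{\sigma(t_1)}{1+y_1^2}.
\]
The last expectation lies between $\sigma_-/(1+\EE y_1^2)$ and $\sigma_+$. Now A.4 proves the third claim.

\medskip\noindent{\bf Noise of a regressogram.} Let $E$ be the event that each cell contains at least $m_1n/(2M)$ of the points $t_i$, $i\in I$. Chernoff's inequality gives $\Pr(E^c)\le Me^{-cL^2}$. Let $\phi$ be a bounded function, and let $x_i$ be fixed numbers with mean $\bar x$ and $n^{-1}\sum_I\exp(x_i^2/b_1^2)\le3$ for a constant $b_1$. Put $\eta=\Reg[\phi(t_i)x_i]-\bar x\,\Pi\phi$. We show that for every real $U\in L^2$,
\begin{equation}\label{subg}
\EE\,\II_E\exp\ip\eta U\le\exp(C\|U\|^2/N).
\end{equation}
Let $\omega_i$ be the integral of $U$ over the cell of $t_i$, divided by the number of points in that cell. On $E$ we have $\sum_i\omega_i^2\le C\|U\|^2/N$ and
\[
\ip\eta U=\bar x\sum_i\omega_i(\phi-\Pi\phi)(t_i)+\sum_i\omega_i\phi(t_i)(x_i-\bar x).
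\]
Given the cell of every point, the terms of the first sum are independent and centered. As $|\bar x|\le C$, Hoeffding's lemma gives a bound of the form \eqref{subg} for this part.

The points are exchangeable. So the joint law of $\II_E$ and the second sum is unchanged if $x_i$ is replaced by $x_{\varpi(i)}$, where $\varpi$ is an independent uniform permutation of $I$. A randomly permuted vector is negatively associated, so the expectation of a product of nonnegative increasing functions of distinct coordinates is at most the product of their expectations (Joag-Dev and Proschan, 1983). Hence, for fixed $a_i\ge0$ and either sign,
\[
\EE\exp\Big\{\pm\sum_ia_i(x_{\varpi(i)}-\bar x)\Big\}\le\prod_i\EE\exp\{\pm a_i(x_{\varpi(i)}-\bar x)\}\le\exp\Big(C\sum_ia_i^2\Big).
\]
The last step holds because $x_{\varpi(i)}-\bar x$ is centered and sub-Gaussian. Given the design, apply this to multiples of the positive and negative parts of $\omega_i\phi(t_i)$. Combining the three pieces by the Cauchy--Schwarz inequality proves \eqref{subg}.

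It follows that $\Pr(E,\ \ip\eta U>C\|U\|\sqrt{y/N})\le e^{-y}$ for $y>0$. At level $j$ there are at most $(e2^j/k)^k$ sets $S$ of size $k$, and the unit sphere of $\mathbb R^S$ has a $1/2$-net with at most $5^k$ points $a$. Apply the tail bound to $U=\sum_{k'\in S}a_{k'}U_{jk'}$ with $y=3k\ln(e2^j/k)+4L$, and use \eqref{frame}. Apply it also, with $y=4L$, to the sines and cosines of frequency at most $M$ and their negatives. A union bound gives $\nn\eta\le C$ with probability $1-O(N^{-2})$.

\medskip\noindent{\bf Conclusion.} Condition on all the errors and on the design points with odd index. This fixes the $z_i$, because $k_0$ is odd, and leaves $(t_i)_{i\in I}$ i.i.d. When \eqref{err} holds, the preceding step applies to the four pairs
\[
(\phi,x_i)=(F,1),\quad(\sigma,\varepsilon_i),\quad(F,z_i-\bar z),\quad(\sigma,\varepsilon_i(z_i-\bar z)).
\]
Let $G$ be the intersection, over all channels, of $E$, \eqref{err} and the resulting events. By \eqref{bias} and \eqref{crude}, on $G$,
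\[
Y=F+\xi\,\Pi\sigma+\eta_1,\qquad V=\zeta\,\Pi\sigma+\eta_2,\qquad\nn{\eta_1}+\nn{\eta_2}\le C.
\]
Integrating gives $\int Y-\mu=\xi\int\Pi\sigma+\int\eta_1$ and $\int V=\zeta\int\Pi\sigma+O(\sqrt{L/N})$. This proves the bounds on $\widehat\mu_l$ and $D_l$. The second-moment bound follows from $\EE\xi^2\le CN^{-\alpha_l}$, \eqref{bias}, and \eqref{subg} with constant $U$.

For $a=1,2$, \eqref{crude} gives $\nn{\eta_a-\sigma^\circ\int\eta_a}\le C$. That is,
\begin{equation}\label{known}
\nn{Y+(\mu-\widehat\mu_l)\sigma^\circ-F}\le C,\qquad\nn{V-\sigma^\circ{\textstyle\int}V}\le C.
\end{equation}
If $\alpha_l<1$, then $D=\int V$ for large $N$, so $\nn{\widehat\sigma-\sigma^\circ}\le CN^{\alpha_l/4}\le C/\tau_l$. If $\alpha_l=1$, then $|\int V|\le CD$, so $\nn{\widehat\sigma-\sigma^\circ}\le CN^{1/4}+C\nn{\sigma^\circ}\le C/\tau_l$. Since $|\mu-\widehat\mu_l|\le C\tau_l$, we may replace $\sigma^\circ$ by $\widehat\sigma$ in the first inequality of \eqref{known}. This is the remaining assertion. \hfill$\Box$

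\bigskip
For the upper bounds we also need the ideal risk
\[
\mathcal Q(u)=\sum_{j<J}\min_S\Big\{\sum_{k\notin S}u_{jk}^2+\pi_j(|S|)\Big\}+\sum_{j\ge J}|u_j|^2 .
\]
Since $\nu>0$, every quantity of order $N^{-1+o(1)}$ is $o(R_N)$.

\begin{lemma}\label{lem:id}
For $u\in B$ one has $\mathcal Q(u)\le CR_N$ and, for any $\eta$,
\begin{equation}\label{absorb}
\sum_{j<J}\sum_k\min\{u_{jk}^2,\ip\eta{U_{jk}}^2\}\le C(1+\nn\eta^2)R_N .
\end{equation}
For any $u$ with finite Besov norm,
\begin{equation}\label{interp}
\|u\|^2\le CR_N(\|u\|_B+\nn{g_1*u})^2 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Put $\epsilon_j^2=2^{2j\nu}/N$. Let $2^{j_1}\asymp N^{1/(2s+2\nu+1)}$ and $2^{j_2}\asymp(N/L)^{1/(2s'+2\nu)}$, so that $j_1<j_2<J$ for large $N$. Then
\[
\sum_{j>j_2}|u_j|^2+L\sum_{j\le j_2}\epsilon_j^2\le C(L/N)^{s'/(s'+\nu)}\le CR_N .
\]
We may therefore restrict to $j\le j_2$ and omit the term $L$ from $\pi_j$. For $y>0$ we have $k\ln(e2^j/k)\le ky+2^je^{-y}$. Taking $S=\{k:u_{jk}^2>\epsilon_j^2y\}$ bounds the contribution of level $j$ by
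\begin{equation}\label{lev}
\sum_k\min\{u_{jk}^2,\epsilon_j^2y\}+\epsilon_j^22^je^{-y}.
\end{equation}
If $s\le(2\nu+1)p^*$, take $y=L$ and use Lemma \ref{lem:sp}(a).

Now let $s>(2\nu+1)p^*$. For $j\le j_1$ take $S$ to be the whole level, at a total cost $CR_N$. For $j>j_1$ and $p\ge2$ take $S=\emptyset$, at a total cost $C2^{-2j_1s}\le CR_N$. For $j>j_1$ and $p<2$ take $y=(2\nu+2)(j-j_1)$ in \eqref{lev}. The second terms sum to at most $CR_N$. The first term is at most
\[
|u_j|_p^p(\epsilon_j^2y)^{1-p/2}\le CR_N\,y^{1-p/2}2^{-p(s^*-2\nu p^*)(j-j_1)},
\]
and these also sum to at most $CR_N$. Hence $\mathcal Q(u)\le CR_N$.

Splitting each level into the minimizing set $S$ and its complement gives \eqref{absorb}. Taking $\eta=g_1*u$, and using $(\int u)^2\le\nn{g_1*u}^2L/N$ and homogeneity, gives \eqref{interp}. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{th:up}.} Every estimator below is projected onto $\{\|u\|\le L\}$. For large $N$ this does not increase the loss, and $G^c$ contributes $O(L^2N^{-2})=o(R_N)$ to the risk. So we work on $G$.

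Put $\tau=\min_l\tau_l=\sqrt LN^{-\alpha/2}$ and $\delta=\widehat\mu-\mu$. Since $g_{l'}*F_l=g_l*F_{l'}$, Lemma \ref{lem:cal} and the choice of $\rho$ show that $\mu\in\mathcal C$. Thus $|\delta|\le|\widehat\mu_{\widehat l}-\mu|$. The bounds on $D_l$ show that $\alpha_{\widehat l}=\alpha$ for large $N$. Therefore
\begin{equation}\label{delta}
|\delta|\le\widehat\tau\le C\tau,\qquad\EE\,\delta^2\II_G\le CN^{-\alpha}.
\end{equation}

\noindent{\bf An oracle inequality.} Let $\sigma^\sharp$ be a function with $\nn{\widehat\sigma_1-\sigma^\sharp}\le C/\tau$ on $G$, for example $\sigma_1^\circ$. Put $v_{jk}=\ip{\sigma^\sharp}{U_{jk}}$. We show that
\begin{equation}\label{oracle}
\|\widehat f-f\|^2\le C\Big\{R_N+\delta^2\Big(1+\sum_{j<j_0}|v_j|^2\Big)+\sum_{j_0\le j<J}\sum_k\min\{\beta_{jk}^2,\widehat\tau^2v_{jk}^2\}\Big\}.
\end{equation}
With $\eta=Q_1^\mu-F_1$ we have $\nn\eta\le\rho$ and
\[
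\widehat\beta_{jk}=\beta_{jk}+\delta\widehat v_{jk}+\ip\eta{U_{jk}},\qquad\nn{\widehat\tau(\widehat\sigma_1-\sigma^\sharp)}\le C.
\]
A level $j<j_0$ therefore contributes at most $C\delta^2|v_j|^2+C\pi_j(2^j)$, and $\sum_{j<j_0}\pi_j(2^j)=N^{-1+o(1)}$. The levels $j\ge J$ contribute at most $\mathcal Q(f)$.

Fix $j_0\le j<J$. Let $b_k$ be $\beta_{jk}+\delta\widehat v_{jk}$ soft-thresholded at $\widehat\tau|\widehat v_{jk}|$. As $|\delta|\le\widehat\tau$, the number $b_k$ lies between $0$ and $\beta_{jk}$, and
\begin{equation}\label{soft}
|b_k-\beta_{jk}|\le\min\{|\beta_{jk}|,2\widehat\tau|\widehat v_{jk}|\}.
\end{equation}
Soft thresholding is $1$-Lipschitz, so $Z_k=X_{jk}-b_k$ satisfies $\sum_{k\in S}Z_k^2\le\rho^2\pi_j(|S|)$ for every $S$. Let $\widehat b$ be $X_j$ restricted to $\widehat S_j$, and let $b_S$ be $b$ restricted to $S$. The definition of $\widehat S_j$ gives
\[
|\widehat b-b|^2+4\rho^2\pi_j(|\widehat S_j|)\le|b_S-b|^2+4\rho^2\pi_j(|S|)+2\ip Z{\widehat b-b_S}.
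\]
The vector $\widehat b-b_S$ is supported on $S\cup\widehat S_j$, so the last term is at most
\[
4\rho^2\{\pi_j(|S|)+\pi_j(|\widehat S_j|)\}+\tfrac12|\widehat b-b|^2+\tfrac12|b_S-b|^2 .
\]
Hence $|\widehat b-b|^2\le3\sum_{k\notin S}\beta_{jk}^2+16\rho^2\pi_j(|S|)$ for every $S$. These terms sum to at most $C\mathcal Q(f)\le CR_N$. In the sum of the squares of \eqref{soft}, replacing $\widehat v$ by $v$ costs a constant factor and $CR_N$, by \eqref{absorb}. This proves \eqref{oracle}.

\medskip\noindent{\bf Part (a).} Let $\sigma\in\mathcal S_\gamma$ and $\gamma'=\min\{\gamma,3/4\}$. Then $\|\Pi_1\sigma_1-\sigma_1\|_\infty\le CM^{-\gamma'}$. This is trivial for $\gamma=0$. Otherwise it follows from Bernstein's inverse theorem, by which uniform approximation at rate $d^{-\gamma'}$, $0<\gamma'<1$, implies H\"older continuity of order $\gamma'$.

If $\gamma\le3/4$, take $\sigma^\sharp=\sigma_1^\circ$. Otherwise take $\sigma^\sharp=\sigma_1/\int\Pi_1\sigma_1$, which is allowed by \eqref{crude}. In both cases, for $j<J$, the function $\sigma^\sharp$ is uniformly within $C2^{-j\gamma}$ of a polynomial of degree less than $2^j/3$. That polynomial is orthogonal to every $U_{jk}$. By \eqref{frame} and \eqref{loc},
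\begin{equation}\label{v}
|v_j|\le C2^{j\kappa},\qquad\text{and under A.5,}\quad|v_{jk}|\le C2^{j(\kappa-1/2)}.
\end{equation}
We claim that for small $x$,
\begin{equation}\label{Phi}
\Phi(x):=\sup_{u\in B}\sum_{j<J}\sum_k\min\{u_{jk}^2,xv_{jk}^2\}\le C\,\Omega(x).
\end{equation}
The first bound in \eqref{v} gives $\Phi(x)\le C\sum_j\min\{2^{-2js'},x2^{2j\kappa}\}$. This settles $\kappa\le0$. For $\kappa>0$ it gives $Cx^{s'/(s'+\kappa)}$, which settles $p\ge2$ and the upper bound in Remark \ref{rem:RS}.

Now let $p<2$ and $\kappa>0$. If $s\le2\kappa p^*$, use the second bound in \eqref{v} and Lemma \ref{lem:sp}(a). If $s>2\kappa p^*$, level $j$ contributes at most
\[
C\min\{x2^{2j\kappa},\ x^{1-p/2}2^{-jp(s-2\kappa p^*)}\}.
\]
These two geometric sequences cross at $2^j\asymp x^{-1/(2s+2\kappa)}$, where both have order $x^{s/(s+\kappa)}$. This proves \eqref{Phi}.

Take expectations in \eqref{oracle} and use \eqref{delta}. If $\kappa<0$, the middle term gives $CN^{-\alpha}$, and the last term is at most $C\tau^22^{2j_0\kappa}=o(N^{-\alpha})$. If $\kappa\ge0$, the last term is at most $C\Omega(\tau^2)$. The middle term gives $CN^{-\alpha}\sqrt L$ for $\kappa=0$ and $N^{-\alpha+o(1)}$ for $\kappa>0$, and both are $O(\Omega(\tau^2))$.

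\medskip\noindent{\bf Part (b).} We first show that $\widehat\tau\le C\sqrt{L/N}$. For $\alpha=1$ this is \eqref{delta}. Suppose instead that \eqref{coh} fails for $l,l'$ at a frequency $m$. For $a\in\mathcal C$, Lemma \ref{lem:cal} and \eqref{delta} give $\nn{Q_l^a-F_l-(a-\mu)\sigma_l^\circ}\le C$, and likewise for $l'$. The second constraint in \eqref{conf} then yields
\[
|a-\mu|\,\big|\tilde g_{l'}(m)\tilde\sigma_l^\circ(m)-\tilde g_l(m)\tilde\sigma_{l'}^\circ(m)\big|\le C\sqrt{L/N}.
\]
The operators $\Pi_l$ are uniformly bounded and converge to the identity on continuous functions. Hence $\sigma_l^\circ\to\bar\sigma_l$ in $L^2$, and the second factor has a positive limit. This bounds $\widehat\tau$ as claimed.

Use \eqref{oracle} with $\sigma^\sharp=\sigma_1^\circ$. The middle term is at most $N^{-1+o(1)}$, since $|v_j|\le C2^{j\nu}$. By \eqref{crude}, $\nn{\widehat\tau\sigma_1^\circ}\le C$, so \eqref{absorb} bounds the last term by $CR_N$.

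\medskip\noindent{\bf Part (c).} Among the pairs $(f_N,a)\in B\times\mathbb R$ with $\nn{Q_1^a-g_1*f_N}\le\rho$, choose one with $a$ nearest to $\widehat\mu$. The minimum is attained because $B$ is compact in $L^2$. Set $f_N=0$ if there is no such pair.

On $G$ the pair $(f,\mu)$ qualifies, so $|a-\mu|\le2|\delta|$. Take $\sigma^\sharp$ as in part (a). Then $u=f_N-f\in2B$ satisfies $g_1*u=(a-\mu)\sigma^\sharp+\eta'$ with $\nn{\eta'}\le C$. Thus $(\int u)^2\le C(\delta^2+L/N)$ and, for $j<J$,
\[
u_{jk}^2\le\min\{u_{jk}^2,16\delta^2v_{jk}^2\}+\min\{u_{jk}^2,4\ip{\eta'}{U_{jk}}^2\}.
\]
Lemma \ref{lem:id} gives $\|u\|^2\le C\{R_N+\delta^2+(1+\delta^2N^\alpha)\Phi(N^{-\alpha})\}$. Now apply \eqref{delta} and \eqref{Phi}.

\medskip\noindent{\bf Part (d).} Consider the linear map into the Hilbert space $\mathbb R\times(L^2)^r$ given by
\[
\mathcal Tu=\Big(N^{\alpha/2}\int u,\ \Big(\sqrt N\Big(g_l*u-\bar\sigma_l\int u\Big)\Big)_{l\le r}\Big).
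\]
Let $\theta_N=\sup\{\int u:u\in B,\ \|\mathcal Tu\|\le1\}>0$. By homogeneity, $|\int u|\le\theta_N(\|u\|_B/A+\|\mathcal Tu\|)$. Apply the Hahn--Banach theorem to the functional $(u,\mathcal Tu)\mapsto\int u$ on the graph of $\mathcal T$. It gives $a=(a_0,a_1,\dots,a_r)$ with $\|a\|\le\theta_N$ and $|\int u-\ip a{\mathcal Tu}|\le\theta_N$ on $B$.

Put $b_l=a_l-\ip{a_l}{\bar\sigma_l}$. Then $\ip{b_l}{\sigma_l}=0$ and $\ip{b_l}{F_l}=\ip{a_l}{F_l-\mu\bar\sigma_l}$. Choose $l_*$ with $\alpha_{l_*}=\alpha$, and define
\[
\check\mu=a_0N^{\alpha/2}\widehat\mu_{l_*}+\frac1{\sqrt N}\sum_{l=1}^r\sum_{i=1}^N\frac{y_{li}b_l(t_{li})}{h_l(t_{li})}.
\]
Given the errors, the second term is a sum of independent variables whose mean $\sqrt N\sum_l\ip{b_l}{F_l}$ does not depend on the errors. Its variance is therefore at most $C\sum_l\|b_l\|^2\le C\theta_N^2$. With Lemma \ref{lem:cal}, this gives $\EE(\check\mu-\mu)^2\II_G\le C\theta_N^2$.

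Choose $u_*\in B$ with $\|\mathcal Tu_*\|\le1$ and $\theta_*=\int u_*\ge\theta_N/2$. Then $\|u_*\|^2\le\Lambda_N(\sigma)$. Applying $\Pi_1$, and \eqref{bias} to $u_*$, gives $\|g_1*u_*-\theta_*\Pi_1\bar\sigma_1\|\le CN^{-1/2}$. Integration shows that $\theta_*|1-\int\Pi_1\bar\sigma_1|\le CN^{-1/2}$, and hence $\|g_1*u_*-\theta_*\sigma_1^\circ\|\le CN^{-1/2}$.

Put $\lambda=(\check\mu-\mu)/\theta_*$ and $\check Y=Y_1+(\check\mu-\widehat\mu_1)\sigma_1^\circ$. By \eqref{known} and \eqref{crude},
\[
\nn{\check Y-g_1*(f+\lambda u_*)}+\|f+\lambda u_*\|_B\le C(1+|\lambda|).
\]
Let $f_N$ minimize $\nn{\check Y-g_1*u}+\|u\|_B$ up to an additive error of $1$. By \eqref{interp}, $\|f_N-f-\lambda u_*\|^2\le C(1+\lambda^2)R_N$. Therefore
\[
\|f_N-f\|^2\le C(1+\lambda^2)\{R_N+\Lambda_N(\sigma)\}.
\]
Since $\EE\lambda^2\II_G\le C$, the proof is complete. \hfill$\Box$

\end{document}
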